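# Asymptotic Learning Curves for Mutual Information Maximization on Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two perceptrons with $K$ output classes are trained to maximize the empirical mutual information of their outputs on $\alpha N$ pairs of independent $N$-dimensional inputs. The information $I(\alpha)$ which they find is entirely spurious. We determine its decay, with the sharp leading constant, for fixed $K$ when first $N\to\infty$ and then $\alpha\to\infty$. For $K\ge3$ and arbitrary input densities, $\alpha I=2\ln\alpha+O(1)$. For $K=2$ and standard Gaussian inputs, $\alpha I=\ln\ln\alpha+O(\ln\ln\ln\alpha)$. If the two outputs must agree on the training set then, for standard Gaussian inputs and every $K\ge2$, $\alpha I$ tends to $2.678\ldots$, the larger root of $c=1+\ln 2c$. No replica assumptions are used.

## I. Introduction

When two signals have a common cause, one can try to discover it by encoding each signal separately and making the two codes as informative about each other as possible. This is the proposal of Becker and Hinton [1]. On a finite training set, however, adjustable encoders find some mutual information even between independent signals. The amount found in this *random map problem* is the level against which any real structure has to compete.

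Urbanczik [2,3] analyzed the procedure for perceptron-like networks with $N$ inputs and $\alpha N$ examples. In [3] the replica symmetric equations of the random map problem were solved numerically. With two output classes, the optimal bias was found to be zero. With three classes, the two biases coincide in an intermediate range of $\alpha$ and separate again at $\alpha=17.2$, after which the spurious information decays very slowly. This motivated a regularization in which the networks must agree on the training set. It remained open how much faster the decay is in an exact theory, and how much the regularization gains.

Related rigorous work concerns optimized cut points for a scalar signal [4], estimation bounds for the mutual information of optimized projections [5], and the spurious information in Gaussian covariance estimates [6]. Closer to our setting are bounds on how far a projection of a Gaussian sample can be from Gaussian [7–9]. These do not identify the leading term of the optimized information, which turns out to be governed by very rare output classes. For the likelihood ratio of logistic regression, Chardon, Pathak and Zhivotovskiy [10] showed that a factor $\ln\alpha$ occurs for worst-case inputs but not for Gaussian ones. For mutual information with three classes, we shall see that no input density avoids this factor.

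We solve all three versions of the problem to leading order. Here $K$ is fixed, information is measured in nats, and $N\to\infty$ is taken before $\alpha\to\infty$.

| Students | Inputs | $\alpha I(\alpha)$ |
|---|---|---|
| $K\ge3$ | any densities | $2\ln\alpha+O(1)$ |
| $K=2$ | standard Gaussian | $\ln\ln\alpha+O(\ln\ln\ln\alpha)$ |
| $K\ge2$, outputs agree | standard Gaussian | $2.678\ldots+o(1)$ |

We begin with general inputs, where a fixed point construction matches the classical counting bound. We then specialize to Gaussian inputs and derive an entropy inequality obeyed by all students in the thermodynamic limit. From it and two further constructions we obtain the other learning curves, and we close by comparing with the replica symmetric theory.

## II. General Bounds

The training set $\mathbb D$ consists of $m=\lfloor\alpha N\rfloor$ independent copies $(X_1^\mu,X_2^\mu)$ of a pair of independent vectors in $\mathbb R^N$. As in [3], the students are
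$$\sigma_i(x)=\sum_{k=1}^{K-1}\Theta(J_i^Tx-\lambda_i^k),\qquad |J_i|=1,\quad i=1,2,$$
where $\Theta$ is the indicator of $[0,\infty)$. We call $J_i^TX_i^\mu$ the *field* of example $\mu$. Let $p_{uv}$ be the frequency of the output pair $(u,v)$ on $\mathbb D$, and let $I(\mathbb D,\sigma)$ be the mutual information of these frequencies. Its maximum over all pairs of students is $I_K(\mathbb D)$. Its maximum over the pairs which agree on every example is $I_K^{=}(\mathbb D)$.

A statement $a\le I_K(\alpha)\le b$ means that, for every $\varepsilon>0$, the probability of $a-\varepsilon\le I_K(\mathbb D)\le b+\varepsilon$ tends to one as $N\to\infty$. The same convention applies to $I_K^=(\alpha)$, so we need not assume that a limit exists. Constants $C$ may change from line to line and, unless stated otherwise, depend only on $K$. The binary entropy is denoted by $h$.

We shall often use the nonnegative function
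$$d(p,q)=p\ln\frac pq-p+q=\sup_w\,\{wp-(e^w-1)q\}\ \ge\ (\sqrt p-\sqrt q)^2. \tag{1}$$
The KL-divergence of two probability vectors is the sum of $d$ over their components. In particular, for every $w$,
$$I(\mathbb D,\sigma)\ge w\,p_{11}-(e^w-1)\,p_{1\cdot}\,p_{\cdot1}. \tag{2}$$

**Theorem 1.** *Let $X_1$ and $X_2$ be independent with arbitrary densities, which may depend on $N$. For $K\ge3$ and $\alpha\ge5$,*
$$2\ln\frac{2\alpha}{9e}\ \le\ \alpha I_K(\alpha)\ \le\ 2\ln\big(e(K-1)\alpha\big).$$
*The upper bound also holds for $K=2$.*

The upper bound is a counting argument of the kind used for storage capacities [11]. The point of the theorem is that its leading term is always attained.

*Proof of the upper bound.* The outputs of one student are determined by the signs of $m(K-1)$ linear forms in $N+K-1$ parameters. By Sauer's lemma there are at most
$$M=\left(\frac{em(K-1)}{N+K-1}\right)^{N+K-1}$$
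output sequences. Permuting the second inputs uniformly at random does not change the law of $\mathbb D$. For two fixed sequences, the permutation produces a given joint type of mutual information $I$ with probability at most $(m+1)^Ke^{-mI}$, by the method of types [12]. Hence
$$\mathrm{Prob}[I_K(\mathbb D)\ge x]\le M^2(m+1)^{K^2+K}e^{-mx}.$$
This is exponentially small when $\alpha x>2\ln(e(K-1)\alpha)$. ∎

*Proof of the lower bound.* Output class 1 can be any slab. Thin slabs around hyperplanes through the same $N$ examples give about $\ln\alpha/\alpha$. To double this, we look for two sets of $N$ examples, each lying next to the hyperplane defined by the other.

Split the indices into sets $A_1,A_2$ whose sizes $m_1,m_2$ differ by at most one. For an $N$-subset $T_1$ of $A_1$, take the hyperplane through the points $X_1^\mu$, $\mu\in T_1$. Order all remaining indices by the distance of $X_1^\mu$ from it. Almost surely the hyperplane is unique and there are no ties, and the order is uniformly distributed.

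Let $f_1(T_1)$ consist of the first $N$ elements of $A_2$ in this order. Call $T_1$ *good* if at most $N$ elements of $A_1\setminus T_1$ precede the last element of $f_1(T_1)$. The expected number of such elements is $(m_1-N)N/(m_2+1)\le N$. By Markov's inequality, $T_1$ is good with probability at least $1/(N+1)$.

For an $N$-subset $T_2$ of $A_2$, define $f_2(T_2)\subset A_1$ and goodness in the same way, using the second inputs. Let $Z$ count the pairs with
$$f_1(T_1)=T_2,\qquad f_2(T_2)=T_1,$$
and let $Z'\le Z$ count those in which both sets are good. Given that $T_1$ is good, $f_1(T_1)$ is uniform by symmetry, and likewise for $T_2$. Since the two signals are independent,
$$\mathbb EZ'\ge(N+1)^{-2}.$$

For the second moment, let $n_i(a)$ be the number of ordered pairs of $N$-subsets of $A_i$ with $a$ common elements. If $|T_1\cap T_1'|=a$, the probability that $|f_1(T_1)\cap f_1(T_1')|=b$ depends only on $a$ and $b$. Call it $F_1(b|a)$, and define $F_2(a|b)$ analogously. By symmetry within $A_2$, each particular pair of images with overlap $b$ has probability $F_1(b|a)/n_2(b)$. Summing over the possible overlaps,
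$$\mathbb EZ^2=\sum_{a,b}n_1(a)n_2(b)\,\frac{F_1(b|a)}{n_2(b)}\,\frac{F_2(a|b)}{n_1(a)}\le\sum_{a,b}F_1(b|a)\le N+1.$$
By Cauchy–Schwarz, $Z'>0$ with probability at least $(N+1)^{-5}$.

In that event, each signal has a slab containing at most $3N$ examples, among them all of $T_1\cup T_2$. The corresponding students have $p_{11}\ge2N/m$ and $p_{1\cdot},p_{\cdot1}\le3N/m$. Equation (2) with $w=\ln(2\alpha/9)>0$ gives $\alpha I_K(\mathbb D)\ge2w-2-o(1)$.

Finally we raise the probability by concentration, a device used by Frieze [13]. Replacing one example changes every $I(\mathbb D,\sigma)$, and hence the maximum, by at most $C\ln m/m$. By the bounded differences inequality [14], $I_K(\mathbb D)$ deviates from its mean by $\varepsilon$ with probability at most $2\exp(-\varepsilon^2m/(C\ln^2m))$. This is eventually smaller than $(N+1)^{-5}$. So the lower bound holds asymptotically for the mean, and therefore with probability tending to one. ∎

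## III. Thermodynamic Limit

From now on the inputs are standard Gaussian. The Gaussian tail function $H$ satisfies
$$H(y)\le H(x)\,e^{-(y^2-x^2)/2},\qquad y\ge x\ge0. \tag{3}$$

Put the training sets for all $N$ on one probability space and choose students in any data-dependent way. Consider the empirical law, over the examples, of the outputs $U=(U_1,U_2)$ and the fields $Y=(Y_1,Y_2)$. These laws are almost surely tight, since the sample covariance matrices stay bounded in norm.

A *limit law* $P$ is a weak limit along a subsequence on which the biases also converge in $[-\infty,\infty]$. Under $P$, each $Y_i$ lies in the closed interval which the limiting biases assign to $U_i$. Along the subsequence, $I(\mathbb D,\sigma)$ converges to $I(U_1;U_2)$. So it suffices to prove upper bounds for limit laws.

Let $Q$ be the law under which $Y$ is standard Gaussian and $U$ is computed from $Y$ using the limiting biases. Under both laws, set
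$$Y(\theta)=Y+W(\theta^2),$$
where $W$ is an independent standard planar Brownian motion.

**Lemma 1.** *Almost surely, for every limit law and every $\theta>0$, the KL-divergence of the law of $Y(\theta)$ under $P$ from its law under $Q$ is at most*
$$b(\theta)=\alpha^{-1}\ln(1+\theta^{-2}).$$

This is a relative of the KL–Wasserstein bound of Montanari and Zhou [8], with an explicit constant that will prove decisive. The proof is the PAC-Bayesian argument with Gaussian perturbations [15].

*Proof.* Fix $\theta$ and a bounded Lipschitz function $f$ on $\mathbb R^2$. For $V=(V_1,V_2)\in\mathbb R^{2N}$ put
$$\psi(V)=\ln\mathbb E\,e^{f(V_1^TX_1,V_2^TX_2)},\qquad G(V)=\sum_\mu f(V_1^TX_1^\mu,V_2^TX_2^\mu)-m\psi(V).$$
Let $\Pi$ be the centered Gaussian law with variance $(1+\theta^2)/N$ per component. Let $\Pi_J$ be Gaussian with mean $(J_1,J_2)$ and variance $\theta^2/N$ per component. Then $\mathrm{KL}(\Pi_J\|\Pi)=N\ln(1+\theta^{-2})$.

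The integral $\int e^G\,d\Pi$ has expectation one. By Borel–Cantelli it is almost surely at most $N^2$ for large $N$. The Gibbs variational inequality then gives, for all $J$ simultaneously,
$$\int G\,d\Pi_J\le N\ln(1+\theta^{-2})+2\ln N.$$

Under $\Pi_J$, the variable $V_i^TX_i^\mu$ is Gaussian with mean $J_i^TX_i^\mu$. Its variance $\theta^2|X_i^\mu|^2/N$ almost surely tends to $\theta^2$, uniformly in $\mu$. Also, $\psi$ is a bounded continuous function of $|V_1|$ and $|V_2|$, which concentrate at $\sqrt{1+\theta^2}$. Dividing by $m$ and passing to the limit,
$$\mathbb E_Pf(Y(\theta))-\ln\mathbb E_Q\,e^{f(Y(\theta))}\le b(\theta).$$
Almost surely this holds for a countable family of pairs $(\theta,f)$, and by approximation for all of them. Taking the supremum over $f$ proves the lemma. ∎

By the Markov property, the same bound holds for the joint law of $(Y(s))_{s\ge\theta}$. So any event $F$ determined by these variables satisfies
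$$d(P(F),Q(F))\le b(\theta),\qquad \big|\sqrt{P(F)}-\sqrt{Q(F)}\big|\le\sqrt{b(\theta)}. \tag{4}$$

A first consequence is that very large biases contribute little.

**Lemma 2.** *For large $\alpha$, deleting all biases of modulus greater than $t_0=4\sqrt{\ln\alpha}$ lowers the information of a limit law by at most $C/\alpha$.*

*Proof.* Let $\pi=P(|Y_i|\ge t_0)$. The event $|Y_i(1)|\ge t_0$ has probability at least $\pi/2$ under $P$, and at most $\alpha^{-4}$ under $Q$. Equations (4) and (1) with $w=\ln\alpha$ give $\pi\le C/(\alpha\ln\alpha)$.

Pass to a subsequence on which the indices of the deleted biases are fixed. When $|Y_i|<t_0$, the new output determines the old one. By Fano's inequality, the conditional entropy of the old output given the new one is at most $h(\pi)+\pi\ln K\le C/\alpha$. The loss of information is at most the sum of these entropies for $i=1,2$. ∎

Say that a student has *resolution* $\Lambda$ if all its biases lie in $[-\Lambda,\Lambda]$ and any two distinct ones differ by at least $1/\Lambda$.

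**Lemma 3.** *For every $\alpha>0$ and fixed $\Lambda\ge3$, limit laws of students with at most $K$ classes and resolution $\Lambda$ satisfy*
$$\alpha\,I(U_1;U_2)\le2\ln\Lambda+C\ln\ln\Lambda.$$

The leading term is that of $\alpha b(1/\Lambda)$. What has to be shown is that noise slightly below the scale $1/\Lambda$ destroys little information, even though a student can place order $N$ examples exactly on a class boundary. This is done in the Appendix.

## IV. Learning Curves

We first consider two output classes, for which thin slabs are not available.

**Theorem 2.** *For independent standard Gaussian inputs, as $\alpha\to\infty$,*
$$\alpha I_2(\alpha)=\ln\ln\alpha+O(\ln\ln\ln\alpha).$$

The iterated logarithm arises because halfspaces with a large bias $t$ decorrelate at angles of order $1/t$. Each student thus has about $t^N$ essentially different choices, and $t$ can be of order $\sqrt{\ln\alpha}$. A similar count governs the negative perceptron and the facets of Gaussian polytopes [16].

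*Proof.* The upper bound follows from Lemmas 2 and 3 with $\Lambda=4\sqrt{\ln\alpha}$.

For the lower bound, let $\alpha$ be large, $L=\ln\ln\alpha$ and $\kappa=2\ln2-1$. Define $q,z,t,\delta$ by
$$\kappa\alpha q=L-\ln L,\qquad z=\sqrt q=H(t),\qquad \delta=4\sqrt{\ln L}/t.$$
Then $t^2\sim\ln\alpha$, so $2\ln(1/\delta)\ge\kappa\alpha q+1$. Let $\mathcal C$ be a maximal $\delta$-separated subset of the unit sphere. Volume bounds give
$$\delta^{-(N-1)}\le|\mathcal C|\le(3/\delta)^N\le e^{NL}.$$
For distinct $J,J'\in\mathcal C$, applying (3) to the field of $J+J'$ yields
$$\mathrm{Prob}[J^TX\ge t,\ J'^TX\ge t]\le H\big(t/\sqrt{1-\delta^2/4}\big)\le ze^{-t^2\delta^2/8}=z/L^2. \tag{5}$$

For $(J_1,J_2)\in\mathcal C^2$, let $n$ count the examples on which both fields are at least $t$. It is binomial with parameters $m$ and $q$, so
$$\mathrm{Prob}[n\ge2mq]\ge\exp\big(-\kappa mq-Cmq^2-o(N)\big).$$
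Let $n'$ be the count for a different pair. By (5), an example contributes to both counts with probability at most $q/L^2$. Markov's inequality for $2^{n+n'}$ gives
$$\mathrm{Prob}[n,n'\ge2mq]\le2^{-4mq}(1+2q+q/L^2)^m\le\exp(-2\kappa mq+mq/L^2).$$
Now $mq\le CNL$ and $q\le L^{-2}$. Hence the number $Z$ of pairs with $n\ge2mq$ satisfies $\mathbb EZ\ge1$ and $\mathbb EZ^2\le e^{CN/L}(\mathbb EZ)^2$ for large $N$. The largest count $n_*$ therefore obeys
$$\mathrm{Prob}[n_*\ge2mq]\ge e^{-CN/L}. \tag{6}$$

Deleting one example lowers $n_*$ by at most one, and these decrements sum to at most $n_*$. For such self-bounding functions [14, Theorem 6.12],
$$\mathrm{Prob}[\,|n_*-\mathbb En_*|\ge x\,]\le2\exp\big(-x^2/(2\mathbb En_*+x)\big).$$
If $x=2mq-\mathbb En_*$ is positive, comparison with (6) gives $x^2\le Cmq\,N/L\le CN^2$. A second use of the inequality shows that $n_*\ge2mq-CN$ with probability tending to one.

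It remains to control the marginals. For a given $J$ and either signal, the fraction of fields at least $t$ exceeds $(1+1/L)z$ with probability at most $e^{-mz/(3L^2)}$. Since $mz\ge N\sqrt\alpha$, a union bound excludes this for all $J\in\mathcal C$.

Take the pair attaining $n_*$, with both biases equal to $t$. Equation (2) with $w=\ln2$ gives
$$I(\mathbb D,\sigma)\ge(2q-C/\alpha)\ln2-(1+1/L)^2q\ge(L-\ln L-C)/\alpha.\qquad∎$$

The two lower bounds also constrain the shape of the optimal students.

**Corollary.** *For independent standard Gaussian inputs, fixed $K$ and large $\alpha$, the following holds with probability tending to one as $N\to\infty$.*

- *If $K=2$, every maximizing pair has a bias of modulus at least $\sqrt{\ln\alpha}/(\ln\ln\alpha)^C$.*
- *If $K\ge3$, every maximizing pair has a student with two distinct biases less than $(\ln\alpha)^C/\alpha$ apart.*

*Proof.* For $K=2$, apply Lemma 3 with $\Lambda=\sqrt{\ln\alpha}/(\ln\ln\alpha)^C$. For $K\ge3$, apply Lemma 2 and then Lemma 3 with $\Lambda=\alpha/(\ln\alpha)^C$. If $C$ is large enough, pairs violating the claim fall short of the lower bound in Theorem 2 or Theorem 1, respectively. ∎

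We now turn to the regularization of [3]. It removes the growing factors altogether, and what remains does not depend on $K$.

**Theorem 3.** *Let $c_*=2.678\ldots$ be the larger root of $c=1+\ln2c$. For independent standard Gaussian inputs and every fixed $K\ge2$, as $\alpha\to\infty$,*
$$\alpha I_K^=(\alpha)=c_*+o(1).$$

Throughout the proof, $t=\sqrt{2\ln\alpha}$.

*Proof of the upper bound.* In a limit law $U_1=U_2$, so the information is the entropy of $U_1$. Let $u$ be the most likely output and $\pi=P(U_1\ne u)\le1-1/K$. The counting bound of Theorem 1 holds almost surely in the limit, and it gives $h(\pi)\le2\ln(eK\alpha)/\alpha$. Thus $\pi\le3/\alpha$ for large $\alpha$.

Fix a small $\varepsilon>0$. Suppose that the interval of class $u$ for student $i$ has its upper end below $(1-\varepsilon)t$. Consider the event $Y_i(\varepsilon/2)\ge(1-\varepsilon/2)t$. Under $P$ it has probability at most $\pi+H(t)\le4/\alpha$. Under $Q$ it has probability at least $\alpha^{-(1-\varepsilon/2)^2+o(1)}$. For large $\alpha$ this contradicts (4). The lower end is treated in the same way. So $U_1\ne u$ implies $|Y_1|,|Y_2|\ge(1-\varepsilon)t$.

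Now fix $\theta$ by $\theta^{-2}=2c_*-1$. Let $F$ be the event that both components of $Y(\theta)$ have modulus at least $(1-2\varepsilon)t$. Then
$$P(F)\ge(1-o(1))\pi,\qquad Q(F)\le\alpha^{-s},\qquad s=\frac{2(1-2\varepsilon)^2}{1+\theta^2}.$$
Equations (4) and (1) with $w=(s-1-\varepsilon)\ln\alpha$ yield
$$(s-1-\varepsilon)\,\pi\,\alpha\ln\alpha\le\ln(1+\theta^{-2})+o(1)=c_*-1+o(1).$$
As $\varepsilon\to0$, the factor $s-1-\varepsilon$ tends to $(c_*-1)/c_*$. Hence $\pi\le(c_*+o(1))/(\alpha\ln\alpha)$. The entropy of $U_1$ is then at most $h(\pi)+\pi\ln K\le(c_*+o(1))/\alpha$. ∎

*Proof of the lower bound.* Fix $c\in(1,c_*)$. Since $c<1+\ln2c$, we can choose $\rho$ slightly larger than $2c-1$ such that
$$\rho-\ln(1+\rho)<c. \tag{7}$$
Define $\varepsilon>0$ by $(1+2\varepsilon)^2=(1+\rho)/(2c)$, and put
$$k=\lfloor cN/\ln\alpha\rfloor,\qquad \beta=1/\sqrt{\ln\alpha}.$$
Constants may now depend on $c$ and $\rho$, and $\alpha$ is large.

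We shall find a set of $k$ examples which a hyperplane separates from all the others in both signals. This suffices, because the resulting students agree and have information $h(k/m)\ge(c-o(1))/\alpha$. Unused biases are placed beyond the data.

*Step 1: planting is cheap.* As is customary for random constraint problems [17], we compare the true law $\mathbb P_0$ of $\mathbb D$ with a planted law $\mathbb P_1$. To sample from $\mathbb P_1$, choose a uniform $k$-subset $S$ of the examples and two independent centered Gaussian vectors $v_i$ with variance $\rho/k$ per component. Add $v_i$ to $X_i^\mu$ for every $\mu\in S$.

If such shifts are applied on a fixed set $R$ of size $xk>0$, the likelihood ratio $\mathcal L_R$ with respect to $\mathbb P_0$ is given by
$$\ln\mathcal L_R=\tfrac12\rho x\,\xi_R-N\ln(1+\rho x),\qquad \xi_R=\frac{\sum_i\big|\sum_{\mu\in R}X_i^\mu\big|^2}{|R|(1+\rho x)}.$$
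We set $\mathcal L_\emptyset=1$. Then $d\mathbb P_1/d\mathbb P_0$ is the average of $\mathcal L_{S'}$ over a uniform $k$-subset $S'$.

Given the planted set $S$, averaging $\mathcal L_{S'}$ over the examples outside $S$ gives $\mathcal L_{S\cap S'}$. Moreover, $\mathrm{Prob}[S\cap S'=R]\le(k/m)^{|R|}\le\alpha^{-|R|}$. By Jensen's inequality,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\mathbb E_1\ln\sum_{R\subset S}\alpha^{-|R|}\mathcal L_R\le k\ln2+\mathbb E_1\max_{R\subset S}\big(\ln\mathcal L_R-|R|\ln\alpha\big).$$
For $|R|=xk>0$, the quantity being maximized is at most
$$N\big[\rho x-\ln(1+\rho x)-cx\big]+\tfrac12\rho\,(\xi_R-2N)_++\ln\alpha.$$
The square bracket is convex in $x$, vanishes at $0$, and is negative at $1$ by (7). So it is nonpositive on $[0,1]$.

Given $S$, each $\xi_R$ with $R\subset S$ is chi-square with $2N$ degrees of freedom. The expected maximum of $(\xi_R-2N)_+$ over the fewer than $2^k$ sets is thus at most $C(\sqrt{Nk}+k)$. For large $N$ we conclude that
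$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C\beta N.$$

*Step 2: approximate separation.* Let
$$\mathcal W_S=\{y\in\mathbb R^m:\ y_\mu\ge(1+\varepsilon)t\text{ for }\mu\in S,\quad y_\mu\le t\text{ for }\mu\notin S\}.$$
Let $\mathcal G$ be the event that, for some $k$-set $S$ and some unit vectors $J_1,J_2$, both vectors of fields are within Euclidean distance $\sqrt{\beta N}$ of $\mathcal W_S$.

Under $\mathbb P_1$, take the planted $S$ and let $J_i$ point along $\sum_{\mu\in S}X_i^\mu$. The fields then have the following properties.

- Their mean over $S$ converges in probability to $\sqrt{(1+\rho)\ln\alpha/c}=(1+2\varepsilon)t$.
- The deviations of the inputs in $S$ from their mean are independent of $J_i$. So the squared deviations of their fields sum to a chi-square variable with $k-1$ degrees of freedom.
- Outside $S$ the fields are independent standard Gaussians, for which $\mathbb E(y-t)_+^2\le2e^{-t^2/2}/(\sqrt{2\pi}\,t^3)$.

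With probability tending to one, the squared distance from $\mathcal W_S$ is therefore at most $2k+N/t^3\le\beta N$. So $\mathbb P_1(\mathcal G)\to1$. Data processing gives $\mathbb P_1(\mathcal G)\ln(1/\mathbb P_0(\mathcal G))\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ln2$, and hence $\mathbb P_0(\mathcal G)\ge e^{-C\beta N}$.

Apply Gaussian concentration [14] to the distance from $\mathcal G$ in $\mathbb R^{2mN}$. With probability tending to one under $\mathbb P_0$, this distance is at most $C\sqrt{\beta N}$. The fields of a unit vector move no further than the data do. So there are $S,J_1,J_2$ whose fields on the true data are within $C\sqrt{\beta N}$ of $\mathcal W_S$.

*Step 3: exact separation.* We use the theorem of Kashin, Garnaev and Gluskin in its Gaussian form [18]. With probability tending to one, every $y\in\mathbb R^m$ with $\sum_\mu y_\mu X_i^\mu=0$ satisfies
$$\|y\|_2\le C\sqrt{\ln(e\alpha)/N}\;\|y\|_1,$$
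where $C$ is an absolute constant.

By duality, the maximum-norm distance of a vector $a\in\mathbb R^m$ from the subspace $\{(v^TX_i^\mu)_\mu:v\in\mathbb R^N\}$ equals the maximum of $a^Ty$ over such $y$ with $\|y\|_1\le1$. It is therefore at most $Ct\|a\|_2/\sqrt N$.

Apply this to the correction $a$ which moves the fields of Step 2 into $\mathcal W_S$, and add the resulting $v$ to $J_i$. The new fields are within $Ct\sqrt\beta<\varepsilon t/2$ of $\mathcal W_S$ in the maximum norm. The bias $(1+\varepsilon/2)t$ now separates $S$ exactly in both signals. Rescaling the weights and biases so that $|J_i|=1$ completes the proof. ∎

## V. Conclusion

The slow decay found in [3] for three output classes can be improved to $2\ln\alpha/\alpha$ and no further, whatever the input densities. For Gaussian inputs, going from two classes to three multiplies the spurious information by about $2\ln\alpha/\ln\ln\alpha$, while any fixed number of further classes leaves the leading term unchanged. Forcing the outputs to agree gains an unbounded factor for every $K$, including $K=2$.

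The results also delimit the replica symmetric picture. By the Corollary, the unbiased solution for $K=2$ is not optimal at large $\alpha$. For $K=3$, neither is any solution in which the gaps between biases stay bounded away from zero. Nearly coinciding biases, which appear in [3] only below $\alpha=17.2$, must return.

The discrepancy is already substantial at moderate $\alpha$. In [3], the three-class random map curve lies above the regularized curve for a one-bit teacher up to $\alpha=43$. The counting bound alone gives $I_3(43)\le0.37$ bits.

Our bounds carry over to the teacher model of [3], because the input components orthogonal to the teachers form a random map problem in dimension $N-1$. Suppose the teachers share a small amount of information $I_0$. They overtake the best students orthogonal to them at
$$\alpha\sim\frac{2\ln(1/I_0)}{I_0},\qquad \alpha\sim\frac{\ln\ln(1/I_0)}{I_0},\qquad \alpha\sim\frac{c_*}{I_0}$$
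for $K\ge3$, for $K=2$ and under regularization, respectively. This comparison does not locate the onset of learning, since students with partial overlap also compete. That question, and the exact curves at finite $\alpha$, are not settled here.

## Appendix

We prove Lemma 3 by using Lemma 1 at a sequence of scales, in the spirit of PAC-Bayesian chaining [19]. Since the class of students grows with $\Lambda$, we may assume that $\ell=\ln\Lambda$ is large. Put
$$\nu=1/\alpha,\qquad\eta=\ell^{-10},\qquad r=\eta/\Lambda,\qquad\theta=r/\ell.$$
Then $b=b(\theta)$ satisfies
$$b\le\nu(2\ell+22\ln\ell+1)\le3\nu\ell.$$

Outputs lying between coinciding biases never occur and are discarded. Each remaining output pair $u$ corresponds to a closed rectangle $R_u$, possibly unbounded. Write $p_u=P(U=u)$ and $q_u=Q(U=u)$. Since $q$ is a product distribution,
$$I(U_1;U_2)\le\sum_ud(p_u,q_u).$$

We drop the index $u$ when considering a single rectangle. Let $\partial_sR$ be the set of points within maximum-norm distance $s$ of the boundary of $R$. Put $R^+=R\cup\partial_rR$ and $R^-=R\setminus\partial_rR$. Note that $R_u^-$ and $R_v^+$ are disjoint for $u\ne v$.

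**Boundary estimates.** For $\tau\le s\le1/\Lambda$,
$$Q(Y(\tau)\in\partial_sR)\le Cs\Lambda q. \tag{8}$$
To see this, note that the Gaussian density varies by a bounded factor within $2/\Lambda$ of any bias, and that each class interval has length at least $1/\Lambda$. So the $2s$-neighborhood of its endpoints has at most $Cs\Lambda$ times its Gaussian mass. Under $Q$, the vector $Y(\tau)$ has the law of $\sqrt{1+\tau^2}\,Y$. Undoing this scaling moves the relevant endpoints by at most $s$. Independence of the two components now gives (8).

Let $\chi$ be the indicator of $U=u$, and $\chi_\tau$ that of $Y(\tau)\in R$. Under both $P$ and $Q$, for $\tau\le\theta$,
$$\mathrm{Prob}[\chi\ne\chi_\tau]\le C\,\mathrm{Prob}[Y(\tau)\in\partial_\tau R], \tag{9}$$
$$\mathrm{Prob}[\chi=0,\ Y(\theta)\in R^-]\le Ce^{-\ell^2/2}\,\mathrm{Prob}[Y(\theta)\in\partial_\theta R]. \tag{10}$$
For the proof, condition on $(U,Y)$. A component at distance $x\tau$ from an endpoint ends up across it with probability $H(x)$. By (3), it ends up across it and within $\tau$ of it with probability at least $H(x)/3$. It ends up more than $\ell\tau$ beyond it with probability at most $e^{-\ell^2/2}H(x)$.

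If $\chi=0$, some component of $Y$ is not interior to its interval and must cross the nearest endpoint to enter it. Multiplying by the probability that the other component ends in its own interval gives (9) and (10). If $\chi=1$, sum over the at most four sides through which $R$ can be left. The other component moves by at most $\tau$ with probability above $2/3$, which gives (9).

**Chaining.** Let $\tau_j=2^{-j}\theta$, $b_j=b(\tau_j)$ and $e_j=2^{-j}\eta q$. Then $b_j\le(j+1)b$ and $b_{j+1}\le2b_j$. By (8) and (9), $Q(\chi\ne\chi_{\tau_j})\le Ce_j$. Write $\Delta=\mathbb E_P-\mathbb E_Q$, and let $j_*$ be the first $j\ge0$ with $e_j\le b_j$.

For $j<j_*$, apply (4) at scale $\tau_{j+1}$ to the two events on which $\chi_{\tau_j}$ and $\chi_{\tau_{j+1}}$ differ. This gives
$$|\Delta(\chi_{\tau_j}-\chi_{\tau_{j+1}})|\le C\sqrt{e_jb_j}.$$
At the last scale, (9), (8) and (4) give $|\Delta(\chi-\chi_{\tau_{j_*}})|\le Cb_{j_*}$. This equals $Cb$ if $j_*=0$, and is at most $C\sqrt{e_{j_*-1}b_{j_*-1}}$ otherwise. Finally, the event $Y(\theta)\in R\setminus R^-$ has $Q$-probability at most $C\eta q$, and (4) applies to it as well.

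Let $p^-$ and $q^-$ be the probabilities of $Y(\theta)\in R^-$ under $P$ and $Q$. Summing these estimates,
$$|q^--q|\le C\eta q,\qquad |(p-q)-(p^--q^-)|\le C\big(\sqrt{\eta qb}+b\big). \tag{11}$$
We now distinguish three kinds of rectangles.

**Large rectangles, $q\ge\nu\ell^5$.** By (4) and (11), both $p-q$ and $p^--q^-$ are $O(\sqrt{q\nu\ell})$, which is $O(q\ell^{-2})$. They differ by $O(\sqrt{q\nu}\,\ell^{-3/2})$. The expansion $d(p,q)=\frac{(p-q)^2}{2q}\big(1+O(|p-q|/q)\big)$ gives
$$d(p,q)\le d(p^-,q^-)+C\nu. \tag{12}$$

**Small depleted rectangles, $p\le q<\nu\ell^5$.** Equations (10), (8) and (4) give $p^-\le p+\nu/\ell$. Use (1) with $w=\max\{\ln(p/q),-\ell\}$, which lies in $[-\ell,0]$. Then
$$d(p^-,q^-)\ge wp+(1-e^w)q-C\nu\ge d(p,q)-qe^{-\ell}-C\nu.$$
So (12) holds here too.

**Small crowded rectangles, $q<\nu\ell^5$ and $p>q$.** Their excess mass may lie on the boundary, so we enlarge them instead of shrinking them. Let $f(y)$ be the largest $\ln(p_u/q_u)$ among the crowded rectangles with $y\in R_u^+$, and zero if there is none.

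Given $U=u$, we have $Y(\theta)\in R_u^+$ with probability at least $1-4H(\ell)\ge1-\eta$. Also, $Q(Y(\theta)\in R_u^+)\le(1+C\eta)q_u$ by (8) and (11). With $f$ evaluated at $Y(\theta)$ and sums taken over the crowded rectangles,
$$\begin{aligned}\mathbb E_Pf-\mathbb E_Q(e^f-1)&\ge\sum_u\Big[(1-\eta)\,p_u\ln\frac{p_u}{q_u}-(1+C\eta)(p_u-q_u)\Big]\\&\ge(1-C\eta)\sum_ud(p_u,q_u)-C\nu.\end{aligned}\tag{13}$$
The last step uses $p-q\le d(p,q)+q$, which follows from (1) with $w=1$.

**Summation.** The function $f$ vanishes on the disjoint sets $R_u^-$ of all the other rectangles. Redefine it to be an arbitrary constant on each of them. By Lemma 1, the new function satisfies $\mathbb E_Pf-\mathbb E_Q(e^f-1)\le b$. Optimizing the constants by (1), and using (12) and (13), we obtain
$$(1-C\eta)\sum_ud(p_u,q_u)\le b+C\nu,$$
where the sum now runs over all rectangles. Hence $\alpha I(U_1;U_2)\le2\ell+22\ln\ell+C$, which proves Lemma 3. ∎
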